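# A Sharp Convergence Threshold for Distributed Approximate Newton Dynamics with Nonquadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With economic dispatch as the guiding application, this paper determines when saddle-point dynamics driven by an approximate inverse Hessian converge. Anderson, Chang and Martínez proved that their continuous distributed approximate Newton algorithm (DANA-C) converges asymptotically for quadratic costs. We first prove exponential convergence for nonquadratic costs and smooth convex constraints, under one explicit inequality on the Hessian approximation and with no rank condition. We then show that this inequality is exact, boundary case included: whenever it fails, some planar problem has a periodic orbit. For DANA-C itself, we construct three-agent periodic orbits at every positive truncation order. This identifies the number of Taylor terms needed for global convergence. Finally, we give a linearly convergent discrete-time version for the box-constrained problem, with a step size independent of the number of agents.

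## 1 Introduction

*Motivation.* Generators that share a load over a communication network cannot invert a Hessian exactly. They can evaluate a few terms of a series for its inverse, at the price of additional messages for each term. Without capacity limits, any positive definite approximation gives a descent direction, so the number of terms affects only speed. With capacity limits, the allocations and multipliers oscillate, and a state-dependent approximation error can feed that oscillation. We ask how accurate the approximation must be to prevent this.

*Literature Review.* DANA-C was introduced in [1]. Theorem 3 there gives asymptotic convergence, with no rate, for quadratic costs under Slater's condition. Remark 5 there sketches a continuity argument for nearly quadratic costs. General costs and a discretization with box constraints are left open.

For projected saddle-point dynamics in a fixed metric, asymptotic convergence is established in [2,3]. Augmented dynamics converge exponentially when the constraint matrix has full row rank [4]. They do so semi-globally for convex constraints with linearly independent active gradients [5], and for polyhedral problems with a sufficiently small dual gain [6]. Metrics that are exact Hessians admit Bregman Lyapunov functions [7], and [8] studies primal-dual flows in Riemannian metrics by contraction. Variable-metric splitting methods impose a summability condition on the changes of metric [9].

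The closest work on freely varying preconditioners is that of Chen, Guo and Wei [10]. They obtain global linear convergence for surjective equality constraints by transforming the dual update. These results do not cover DANA-C with nonquadratic costs, and we know of no earlier necessary and sufficient condition on the approximation error.

*Statement of Contributions.* Let the preconditioner lie between $a$ and $b$ times the inverse Hessian. Let the Hessian vary by a factor of at most $\rho$, and let $K$ measure the dual gain relative to the curvature. We show that convergence is governed by

$$\theta=\sqrt{K\rho}\,\Big(\frac1{\sqrt a}-\frac1{\sqrt b}\Big).\tag{1}$$

The dynamics converge on all problems with these parameters if and only if $\theta<1$, or $\theta=1$ and $\rho>1$. The convergence is then exponential (Theorems 1 and 2).

For DANA-C, let $\eta$ be the truncation error and $\delta$ the smallest curvature. Exponential convergence holds whenever $\delta\ge2\rho\eta^2/(1-\eta)$, and always for quadratic costs. This contains [1, Theorem 3] and removes Slater's condition from it. Theorem 3 shows that the order $\eta^2$ is optimal for the actual DANA-C matrices. Theorem 4 treats discrete time.

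The Lyapunov function uses a Bregman term as in [7], a primal-dual cross term in the spirit of [4,5], and Hoffman's bound as in [6]. The additional ingredient is a complementarity term that absorbs the projection without any loss in the constant.

*Organization.* Section 2 collects tools and Section 3 states the problem. Section 4 proves convergence in continuous time, and Section 5 proves sharpness. Section 6 gives the discrete-time algorithm, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, the vector of ones is $\mathbf 1$, and $\circ$ is the entrywise product. Vector inequalities are componentwise, and $\preceq$ is the semidefinite order. The Bregman divergence of $\psi$ is

$$D_\psi(u,v)=\psi(u)-\psi(v)-\nabla\psi(v)^\top(u-v).$$

The $i$th entry of $[u]^+_\lambda$ is $u_i$ if $\lambda_i>0$, and $\max\{0,u_i\}$ if $\lambda_i=0$.

A solution of a projected differential equation is a locally absolutely continuous curve with $\lambda\ge0$ that satisfies the equation almost everywhere. Local solutions exist when the unprojected field is continuous [11]. Our results apply to every solution.

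### 2.2 Error Bounds and Matrix Functions

**Lemma 1** ***(Hoffman Bound [12]).*** If a finite system of linear equations and inequalities is solvable, the distance from any point to its solution set is at most a constant times the norm of the violation at that point.

**Lemma 2** ***(Daleckii–Krein Formula [13, Chapter V]).*** Let $X$ be a $C^1$ function on an open interval containing $y_1,\dots,y_n$, and let $S$ be symmetric. The derivative of $X(\operatorname{diag}(y)+\zeta S)$ at $\zeta=0$ is $[X_{jk}]\circ S$. Here $X_{jk}=(X(y_j)-X(y_k))/(y_j-y_k)$, read as $X'(y_j)$ when $y_j=y_k$.

## 3 Problem Statement

The economic dispatch problem is

$$\mathcal P1:\quad\min_x\ \sum_{i=1}^nf_i(x_i)\quad\text{s.t.}\quad\mathbf 1^\top x=d,\quad\underline x\le x\le\overline x.$$

We work in the setting of [1], without its quadratic-cost and Slater assumptions.

**Assumption 1** ***(Network and Feasibility).*** The matrix $L$ is the weighted Laplacian of a connected undirected graph, $\mathbf 1^\top x^0=d$, and $\mathcal P1$ is feasible.

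**Assumption 2** ***(Costs).*** Each $f_i$ is $C^2$, with $0<\delta_i\le f_i''\le\Delta_i\le\rho\delta_i$.

**Assumption 3** ***(Spectrum).*** Let $H(x)=\operatorname{diag}(f_i''(x_i))$. For some $\varepsilon\in(0,1)$ and all $x$, the eigenvalues of $LH(x)L$ on $\mathbf 1^\perp$ lie in $[1-\varepsilon,1+\varepsilon]$.

Substitute $x=x^0+Lz$. The component of $z$ along $\mathbf 1$ plays no role, so we take $z\in\mathcal Z=\mathbf 1^\perp$. For a truncation order $q\ge0$ and dual gains $\Gamma=\operatorname{diag}(\gamma_i)\succ0$, define

$$g(z)=\sum_if_i(x_i),\qquad P(z)=\begin{bmatrix}\Gamma^{1/2}(\underline x-x)\\ \Gamma^{1/2}(x-\overline x)\end{bmatrix},\qquad A_q(z)=\sum_{j=0}^q(I-LH(x)L)^j.\tag{2}$$

The algorithm of [1] has unit gains $\gamma_i=1$. We write $\eta=\varepsilon^{q+1}$. Problem $\mathcal P1$ becomes

$$\mathcal P2:\quad\min_{z\in\mathcal Z}\ g(z)\quad\text{s.t.}\quad P(z)\le0,$$

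with Lagrangian $\mathscr L(z,\lambda)=g(z)+\lambda^\top P(z)$. We study $\mathcal P2$ in a class that also allows nonseparable costs and nonlinear constraints.

**Definition 1** ***(Approximate Newton Class).*** Let $0<a\le b$, $\rho\ge1$ and $K>0$. A triple $(g,P,A)$ on a Euclidean space $\mathcal Z$ belongs to $\mathcal C(a,b,\rho,K)$ if the following hold for some $M_0\succ0$ and $\ell\ge0$. We write $\|v\|_0^2=v^\top M_0v$ and $\|v\|_*^2=v^\top M_0^{-1}v$.

1. The function $g$ is $C^2$, and $M(z)=\nabla^2g(z)$ satisfies $M_0\preceq M(z)\preceq\rho M_0$.
2. The matrix $A(z)$ is symmetric and continuous in $z$, with $aM(z)^{-1}\preceq A(z)\preceq bM(z)^{-1}$.
3. The map $P$ has finitely many convex $C^1$ components, and for all $z,z',\lambda$,
$$\|P(z)-P(z')\|^2\le K\|z-z'\|_0^2,\qquad\|(DP(z)-DP(z'))^\top\lambda\|_*\le\ell\|\lambda\|\,\|z-z'\|_0.$$
4. Problem $\mathcal P2$ has a KKT point.

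**Lemma 3** ***(Dispatch Parameters).*** Under Assumptions 1–3, the triple (2) belongs to $\mathcal C(1-\eta,1+\eta,\rho,K)$, with $K=2\max_i\gamma_i/\delta_i$ and $\ell=0$.

*Proof.* Take $M_0=L\operatorname{diag}(\delta_i)L$ on $\mathbf 1^\perp$. Items 1 and 3 follow from Assumption 2 and (2). Item 2 follows from $M^{1/2}A_qM^{1/2}=I-(I-M)^{q+1}$. A feasible strongly convex problem with affine constraints has a KKT point. ∎

Let $z^\star$ be the minimizer, $\Lambda^\star$ the set of optimal multipliers, and $\operatorname{dist}(\lambda)$ the distance to $\Lambda^\star$. Define the complementarity residual

$$U(\lambda)=-\lambda^\top P(z^\star),$$

which is nonnegative for $\lambda\ge0$. The set $\Lambda^\star$ is given by the linear conditions $\lambda\ge0$, $\nabla_z\mathscr L(z^\star,\lambda)=0$ and $U(\lambda)=0$. Lemma 1 therefore provides $h_1,h_2\ge0$ with

$$\operatorname{dist}(\lambda)^2\le h_1\|\nabla_z\mathscr L(z^\star,\lambda)\|_*^2+h_2U(\lambda)^2\qquad(\lambda\ge0).\tag{3}$$

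## 4 Continuous Time Distributed Approximate Newton Algorithm

### 4.1 Formulation of the Dynamics

We consider

$$\dot z=-A(z)\nabla_z\mathscr L(z,\lambda),\qquad\dot\lambda=[P(z)]^+_\lambda,\qquad\lambda(0)\ge0.\tag{4}$$

With the data (2), this is DANA-C.

Let $\psi=g/\sqrt{ab}$, and let $\theta$ be given by (1). If $A$ is constant, take instead $\psi(z)=\frac12z^\top A^{-1}z$ and $\theta=0$. In both cases $0\preceq\nabla^2\psi\preceq(\rho/a)M_0$. For $\lambda^\star\in\Lambda^\star$, define

$$W(z,\lambda)=\mathscr L(z,\lambda)-\mathscr L(z^\star,\lambda),$$

$$V_{\lambda^\star}=D_\psi(z^\star,z)+\frac12\|\lambda-\lambda^\star\|^2+\frac{W(z,\lambda)+U(\lambda)}{2K},\qquad V=\min_{\lambda^\star\in\Lambda^\star}V_{\lambda^\star}.$$

### 4.2 Convergence Analysis

**Theorem 1** ***(Exponential Convergence).*** Let $(g,P,A)\in\mathcal C(a,b,\rho,K)$. Suppose that $\theta<1$, or that $\theta=1$ and $\rho>1$. Then every solution of (4) extends to $[0,\infty)$ and converges exponentially to a point of $\{z^\star\}\times\Lambda^\star$. If $\theta<1$, then

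$$\frac{\|z(t)-z^\star\|_0^2}{16K}+\frac{\operatorname{dist}(\lambda(t))^2}{6}\le V(0)\exp\Big(-\frac{(1-\theta)t}{2C}\Big),\tag{5}$$

where, with $\Lambda=\sup_t\|\lambda(t)\|<\infty$,

$$C=\frac\rho a+\frac1K+h_1\Big(\frac{\rho K}a+(\rho+\ell\Lambda)^2\Big)+h_2KV(0).$$

*Proof.* Write

$$e=z-z^\star,\quad r=\nabla_z\mathscr L(z,\lambda),\quad R=r^\top Ar,\quad p=P(z)-P(z^\star),\quad\mathcal D=\|e\|_0^2+\frac RK+U.$$

Definition 1 gives $\|p\|^2\le K\|e\|_0^2$ and $\|r\|_*^2\le\rho R/a$. Write $e=\|e\|_0u$ with $\|u\|_0=1$, and set

$$m=u^\top M(z)u,\qquad\bar m=\int_0^1u^\top M(z^\star+se)u\,ds.$$

Both numbers lie in $[1,\rho]$, and $D_g(z,z^\star)+D_g(z^\star,z)=\bar m\|e\|_0^2$.

**Step 1: positivity.** Convexity of $P$ and stationarity at $(z^\star,\lambda^\star)$ give

$$W(z,\lambda)\le e^\top r-D_g(z^\star,z),\qquad W(z,\lambda^\star)\ge D_g(z,z^\star).\tag{6}$$

Since $U(\lambda^\star)=0$, we also have

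$$W(z,\lambda)-W(z,\lambda^\star)=(\lambda-\lambda^\star)^\top p=(\lambda-\lambda^\star)^\top P(z)+U.\tag{7}$$

Hence $W\ge\frac12\|e\|_0^2-\sqrt K\|e\|_0\|\lambda-\lambda^\star\|$. Young's inequality gives

$$\frac{\|e\|_0\|\lambda-\lambda^\star\|}{2\sqrt K}\le\frac{3\|e\|_0^2}{16K}+\frac{\|\lambda-\lambda^\star\|^2}3,$$

and therefore

$$V_{\lambda^\star}\ge\frac{\|e\|_0^2}{16K}+\frac{\|\lambda-\lambda^\star\|^2}6+\frac U{2K}.\tag{8}$$

**Step 2: dissipation.** The projection changes an entry only if $\lambda_i=0$ and $P_i(z)<0$. Thus $(\lambda-\lambda^\star)^\top\dot\lambda\le(\lambda-\lambda^\star)^\top P(z)$. Also, $\frac d{dt}D_\psi(z^\star,z)=e^\top\nabla^2\psi(z)\dot z$. By (6) and (7),

$$\frac d{dt}\Big(D_\psi(z^\star,z)+\frac12\|\lambda-\lambda^\star\|^2\Big)\le-\bar m\|e\|_0^2+e^\top(I-\nabla^2\psi\,A)r-U.\tag{9}$$

The middle term vanishes when $A$ is constant. Otherwise, put $\hat A=M^{1/2}AM^{1/2}$, whose spectrum lies in $[a,b]$. The middle term equals

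$$(M^{1/2}e)^\top\Big(\hat A^{-1/2}-\frac{\hat A^{1/2}}{\sqrt{ab}}\Big)\big(\hat A^{1/2}M^{-1/2}r\big).$$

The two outer vectors have norms $\sqrt m\|e\|_0$ and $\sqrt R$. On $[a,b]$, the function $s^{-1/2}-(s/ab)^{1/2}$ decreases from $a^{-1/2}-b^{-1/2}$ to the negative of that value. So in both cases

$$e^\top(I-\nabla^2\psi\,A)r\le\theta\sqrt{m/\rho}\;\|e\|_0\sqrt{R/K}.\tag{10}$$

Each $\dot\lambda_i$ equals $P_i(z)$ or $0$, so $P(z)^\top\dot\lambda=\|\dot\lambda\|^2$. Consequently,

$$\dot W=-R+p^\top\dot\lambda,\qquad\dot U=p^\top\dot\lambda-\|\dot\lambda\|^2.\tag{11}$$

Their sum is at most $-R+\|p\|^2\le-R+K\|e\|_0^2$. Combining this with (9) and (10), we obtain, for $\theta\le1$,

$$\dot V_{\lambda^\star}\le-\Big(\bar m-\frac12\Big)\|e\|_0^2+\theta\sqrt{\frac m\rho}\,\|e\|_0\sqrt{\frac RK}-\frac R{2K}-U\le-\frac{1-\theta}2\mathcal D.\tag{12}$$

By (8), solutions are bounded and extend to all $t\ge0$. Integrate (12) over $[t_1,t_2]$, with $\lambda^\star$ nearest to $\lambda(t_1)$. This gives $V(t_2)-V(t_1)\le-\frac{1-\theta}2\int_{t_1}^{t_2}\mathcal D$. Since $V$ is locally Lipschitz in the state, $\dot V\le-\frac{1-\theta}2\mathcal D$ almost everywhere.

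**Step 3: the rate.** We have $D_\psi(z^\star,z)\le\frac\rho{2a}\|e\|_0^2$. By (6),

$$\frac W{2K}\le\frac{\|e\|_0\|r\|_*}{2K}\le\frac{\|e\|_0^2}{4K}+\frac\rho{4a}\frac RK.$$

Hence $V\le(\rho/a+1/K)\mathcal D+\frac12\operatorname{dist}(\lambda)^2$. Moreover,

$$\|\nabla_z\mathscr L(z^\star,\lambda)\|_*\le\|r\|_*+(\rho+\ell\Lambda)\|e\|_0,$$

and (8) gives $U\le2KV(0)$. Substitution in (3) yields $V\le C\mathcal D$. For $\theta<1$, Grönwall's inequality and (8) prove (5).

Now let $\theta=1<\rho$. The quadratic form in $(\|e\|_0,\sqrt{R/K})$ in (12) is negative definite exactly when $m/\rho<2\bar m-1$. This holds if $\bar m>1$. If $\bar m=1$, continuity of $M$ forces $m=1$, and it holds again. The numbers $m,\bar m$ depend continuously on $(u,\|e\|_0)$, which stays in a compact set. So the form is uniformly negative definite, and $V$ again decays exponentially.

**Step 4: the multipliers.** By (11), $\|\dot\lambda\|^2\le K\|e\|_0^2-2\dot U$. Thus

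$$\int_t^{t+1}\|\dot\lambda\|^2\le K\int_t^{t+1}\|e\|_0^2+2U(\lambda(t)),$$

which decays exponentially by (8). Applying the Cauchy–Schwarz inequality on consecutive unit intervals shows that $\int_t^\infty\|\dot\lambda\|$ does too. So $\lambda(t)$ converges exponentially, and its limit lies in $\Lambda^\star$. ∎

**Corollary 1** ***(Convergence of DANA-C).*** Under Assumptions 1–3, DANA-C converges exponentially to a primal-dual optimizer in each of the following cases.

1. The costs are quadratic, or $q=0$. The gains are arbitrary.
2. The gains satisfy $\gamma_i\le(1-\eta)\delta_i/(2\rho\eta^2)$ for all $i$.

In particular, the unit-gain algorithm of [1] converges exponentially if $\min_i\delta_i\ge2\rho\eta^2/(1-\eta)$.

*Proof.* In the first case $A_q$ is constant. In the second, $\sqrt{(1-\eta)/(1+\eta)}>1-\eta$ implies

$$(1-\eta)^{-1/2}-(1+\eta)^{-1/2}<\eta(1-\eta)^{-1/2}.$$

Lemma 3 then gives $\theta<1$. ∎

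### 4.3 Interpretation of the Convergence Result

Any instance can therefore be solved in two ways: by raising $q$ at fixed gains, or by lowering the gains at fixed $q$.

The exponent in (5) must in general depend on the initial state. Indeed, the sum of the two multipliers of agent $i$ decreases at speed at most $\sqrt{\gamma_i}(\overline x_i-\underline x_i)$, however large it is. Restarting (5) at later times makes the term $h_2KV(0)$ arbitrarily small, so $h_2$ does not affect the asymptotic rate. For dispatch, $h_1$ is explicit.

**Lemma 4** ***(Error Bound for Boxes).*** Suppose that $\underline x<\overline x$, and that the set $\mathcal F=\{i:\underline x_i<x_i^\star<\overline x_i\}$ is nonempty. Let $\phi=\sum_{i\in\mathcal F}\delta_i^{-1}/\sum_i\delta_i^{-1}$. Then (3) holds with $h_1=8\phi^{-1}\max_i\delta_i/\gamma_i$ and some $h_2$.

*Proof.* Fix $\lambda^\star\in\Lambda^\star$, write $\lambda=(\underline\lambda,\overline\lambda)$, and put

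$$\mu=\Gamma^{1/2}\big((\overline\lambda-\overline\lambda^\star)-(\underline\lambda-\underline\lambda^\star)\big),\qquad|\mu|_\delta^2=\sum_i\mu_i^2/\delta_i.$$

Then $\nabla_z\mathscr L(z^\star,\lambda)=L\mu$. Since $L$ maps $\mathbf 1^\perp$ onto itself, duality gives $\|L\mu\|_*=\min_c|\mu-c\mathbf 1|_\delta$.

Multipliers of inactive constraints are $O(U)$, with constants depending only on the instance. Each agent has at most one active constraint. Hence

$$\|\lambda-\lambda^\star\|\le\max_i(\delta_i/\gamma_i)^{1/2}|\mu|_\delta+O(U),$$

and $\mu_i=O(U)$ for $i\in\mathcal F$. For the minimizing $c$, restriction to $\mathcal F$ gives $\sqrt\phi\,|c\mathbf 1|_\delta\le\|L\mu\|_*+O(U)$. So $|\mu|_\delta\le2\phi^{-1/2}\|L\mu\|_*+O(U)$, and squaring proves the claim. ∎

With gains $\gamma_i=\gamma\delta_i$, the asymptotic exponent guaranteed by (5) thus depends only on $\rho,\eta,\gamma$ and $\phi$.

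## 5 Sharpness of the Threshold

### 5.1 The Exact Constant

**Theorem 2** ***(Periodic Orbits Beyond the Threshold).*** Let $\theta$ be given by (1). Suppose that $\theta>1$, or that $\theta=\rho=1$. Then $\mathcal C(a,b,\rho,K)$ contains a smooth triple on $\mathbb R^2$ for which (4) has a periodic solution with nonconstant $z$. Its two constraints are linear and independent, and strict complementarity holds.

*Proof.* Choose a smooth $G:[0,\infty)\to\mathbb R$ that equals $s^2/2$ near $0$ and satisfies

$$1\le G''\le\rho,\qquad G''(1)=\rho,\qquad m:=G'(1)\le\theta.$$

For $\rho=1$, take $G=s^2/2$. Otherwise $\theta>1$, and we let $G''-1$ be a sufficiently narrow bump at $1$.

Define $\omega>0$ by $m\omega^2=K\sqrt{ab}$. Choose $\lambda^\star\in\mathbb R^2$ with both entries greater than $\sqrt K/\omega$, and set

$$g(z)=G(\|z\|)-\sqrt K\,z^\top\lambda^\star,\qquad P(z)=\sqrt Kz,\qquad M_0=I.$$

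The eigenvalues of $M(z)$ are $G''(\|z\|)$ and $G'(\|z\|)/\|z\|$, both in $[1,\rho]$. The KKT point is $(0,\lambda^\star)$.

Let $J$ be rotation by $\pi/2$, and consider

$$z(t)=(\cos\omega t,\sin\omega t)^\top,\qquad\lambda(t)=\lambda^\star-(\sqrt K/\omega)Jz(t)>0.$$

Then $\dot\lambda=P(z)$ and $r:=\nabla_z\mathscr L=mz-(K/\omega)Jz$. It remains to find an admissible $A$ with $Ar=-\omega Jz$ on the unit circle.

In the frame $(z,Jz)$ we have $M=\operatorname{diag}(\rho,m)$. The vectors $M^{-1/2}r$ and $-\omega M^{1/2}Jz$ have coordinates

$$\hat r=\Big(\frac m{\sqrt\rho},-\frac K{\omega\sqrt m}\Big),\qquad\hat v=(0,-\omega\sqrt m).$$

They satisfy

$$\Big\|\hat v-\frac{a+b}2\hat r\Big\|^2-\frac{(b-a)^2}4\|\hat r\|^2=\|\hat v\|^2-(a+b)K+ab\|\hat r\|^2=\frac{ab}\rho(m^2-\theta^2)\le0.$$

Hence a multiple $E$ of a reflection, with $\|E\|\le(b-a)/2$, maps $\hat r$ to $\hat v-\frac{a+b}2\hat r$.

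Let $O(z)=[z\ \ Jz]/\|z\|$. Take a smooth $\chi$ with values in $[0,1]$ that vanishes near $0$ and has $\chi(1)=1$. Then

$$A(z)=M(z)^{-1/2}\Big(\frac{a+b}2I+\chi(\|z\|)\,O(z)EO(z)^\top\Big)M(z)^{-1/2}$$

has all the required properties. ∎

### 5.2 Periodic Orbits of DANA-C

Theorem 2 chooses the preconditioner freely. In DANA-C, it is fixed by separable costs and a Laplacian. Oscillations nevertheless occur at the same scale.

**Theorem 3** ***(Failure at Every Positive Truncation Order).*** There is an absolute constant $c>0$ with the following property. For every $q\ge1$, $\varepsilon\in(0,1)$ and $\rho\in(1,2]$, there is a three-agent instance with smooth costs such that:

1. Assumptions 1–3 and Slater's condition hold;
2. $\min_i\delta_i\ge c(\rho-1)^2\varepsilon^{2(q+1)}$;
3. unit-gain DANA-C has a periodic solution with nonconstant $x$.

*Proof.* We continue a circular orbit of a harmonic oscillator by Poincaré's small-parameter method. To make the constants absolute, we first place all pairs $(q,\varepsilon)$ in a compact family.

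**Step 1: parameters.** Put $N=q+1$ and $\varepsilon_0=\varepsilon N/(N+8)$, and define

$$\alpha=\frac{\varepsilon_0}{N(1-\varepsilon_0)},\qquad\beta=N(1-\varepsilon_0)\varepsilon_0^{N-1},\qquad\kappa=\frac1N.$$

Then $\alpha\beta=\varepsilon_0^N\ge e^{-8}\eta$ and $\beta\le(1-1/N)^{N-1}\le\frac12$. Thus $(\alpha,\beta,\kappa)$ lies in $\Pi=[0,\frac18]\times[0,\frac12]^2$.

For any parameters in $\Pi$ and $|y|\le1$, define

$$E(y)=(1+\kappa y)^{1/\kappa},\qquad\Psi(y)=\frac{1-\alpha y}{1-\alpha\beta E(y)},\qquad X(y)=E(y)\Psi(y),$$

with $E(y)=e^y$ at $\kappa=0$. These functions are jointly analytic in $y$ and the parameters, and $\Psi=1-\alpha y+\alpha\beta X$. Differentiation gives

$$X'(0)\le\frac1{(1-\alpha\beta)^2}\le\Big(\frac{16}{15}\Big)^2,\qquad X''(0)=\frac{1-\kappa-2\alpha}{(1-\alpha\beta)^2}+\frac{2\alpha\beta}{(1-\alpha\beta)^3}\ge\frac14.$$

By compactness, there is an absolute $y_0\in(0,\frac12]$ such that, throughout $\Pi$ and for $|y|\le2y_0$,

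$$X''\ge\tfrac18,\qquad\beta X'\le\tfrac23,\qquad\alpha\beta E\le\tfrac18,\qquad\tfrac12\le\Psi\le2.\tag{13}$$

**Step 2: the instance.** Let $Q\in\mathbb R^{3\times2}$ have columns $(1,-1,0)^\top/\sqrt2$ and $(1,1,-2)^\top/\sqrt6$, and rows $n_i^\top$. The three matrices $n_in_i^\top$ form a basis of the symmetric $2\times2$ matrices. Set

$$Y_0=\operatorname{diag}(y_0,-y_0),\qquad D=\Psi(Y_0)^{1/2},\qquad H_0=I-\alpha\beta E(Y_0).$$

Then $DH_0D=I-\alpha Y_0$. Also $H_0=\sum_im_in_in_i^\top$, where $m_1=m_2=(H_0)_{11}$ and $m_3=(3(H_0)_{22}-(H_0)_{11})/2$. By (13), every $m_i\ge13/16$.

Fix a smooth $k:\mathbb R\to[0,2]$ with $k(\xi)=\xi^2$ for $|\xi|\le1$. Let $\zeta>0$ be small. A symmetric matrix $B=\sum_ib_in_in_i^\top$ and a number $\tau>0$ will be chosen in Step 4. Define $F_i$ by $F_i(0)=F_i'(0)=0$ and

$$F_1''=m_1-\zeta\alpha(b_1+k),\qquad F_i''=m_i-\zeta\alpha b_i\quad(i=2,3).$$

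The function $F(u)=\sum_iF_i(n_i^\top u)$ has Hessian $H_0-\zeta\alpha S(u)$, where

$$S(u)=B+k(n_1^\top u)\,n_1n_1^\top.$$

Put $\nu=\zeta\alpha\beta\tau$ and $\mu^\star=(\Omega,\Omega,-\Omega)^\top$, with $\Omega>0$ to be chosen last. The instance has $d=0$, $x^0=0$, boxes $[-\Omega,0]$, $[-\Omega,0]$, $[0,\Omega]$, and

$$f_i(\xi)=\nu^2F_i(\xi)-\mu_i^\star\xi,\qquad L=\nu^{-1}\sqrt{1-\varepsilon_0}\;QDQ^\top.$$

A small positive multiple of $(-1,-1,2)$ is a Slater point.

Let $l_1,l_2$ be the eigenvalues of $L$ on the columns of $Q$. Then $L$ is the Laplacian of a triangle with weights $w_{13}=w_{23}=l_2/3$ and $w_{12}=(3l_1-l_2)/6$. These are positive, since (13) gives $l_1/l_2\ge\frac12$.

With $x=Qu$ and $Y=Y_0+\zeta DSD$, we have

$$Q^\top LHLQ=(1-\varepsilon_0)(I-\alpha Y)=I-\varepsilon_0(I+\kappa Y).\tag{14}$$

This holds for all $x\in\mathbb R^3$ if $k$ is evaluated at $x_1$. For bounded $B$ and small $\zeta$, we have $\|Y\|\le2y_0\le1$. Assumption 3 then follows from $\varepsilon_0(1+\kappa)\le\varepsilon$.

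**Step 3: reduction of the dynamics.** Summing the geometric series with (14) gives $Q^\top A_qQ=((1-\varepsilon_0)\Psi(Y))^{-1}$.

Consider motions with $|x_i|<\Omega$ in which $\overline\lambda_1,\overline\lambda_2,\underline\lambda_3$ are positive and the other multipliers vanish. For $\mu=\overline\lambda-\underline\lambda$, DANA-C reads

$$\dot x=-LA_qL(\nabla f(x)+\mu),\qquad\dot\mu=x.$$

Substitute $x=Qu$, $\mu=\mu^\star+\nu Qp$ and $t=\nu s$. With primes now denoting $d/ds$, we obtain

$$(I-\zeta\alpha S+\zeta\alpha\beta\,\Xi)\,u'=-p-\zeta\alpha\beta\tau\nabla F(u),\qquad p'=u.\tag{15}$$

The matrix on the left is $D^{-1}\Psi(Y)D^{-1}$, and

$$\Xi=\zeta^{-1}D^{-1}\big(X(Y)-X(Y_0)\big)D^{-1}.$$

By analyticity, $\Xi$ extends smoothly to $\zeta=0$, jointly in all variables and parameters. By Lemma 2, its value there is $[X_{jk}]\circ S$, with divided differences taken at $(y_0,-y_0)$. From (13),

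$$X_{11}-X_{12}\ge y_0/8,\qquad X_{12}-X_{22}\ge y_0/8,\qquad1-\beta X_{jk}\ge\tfrac13.\tag{16}$$

Equation (15) makes sense on all of $\Pi$, including $\alpha\beta=0$.

**Step 4: closing the orbit.** Solve (15) from $u(0)=(1,0)^\top$ and $p(0)=(0,-1)^\top$. At $\zeta=0$, the solution is $u=(\cos s,\sin s)^\top$, $p=-u'$. For bounded $(B,\tau)$ and small $|\zeta|$, uniformly on $\Pi$, the solution exists on $[0,2\pi]$ and depends smoothly on all parameters. Define

$$\binom{J_1}{J_2}=\int_0^{2\pi}e^{-\mathrm is}\big((S-\beta\Xi)u'-\beta\tau\nabla F\big)\,ds,\qquad J_0=\int_0^{2\pi}\big(\tau u^\top\nabla F+u^\top\Xi u'\big)\,ds.$$

By variation of constants, the increment of $u+\mathrm ip$ over $[0,2\pi]$ is $\zeta\alpha(J_1,J_2)^\top$. The energy

$$\mathcal E=u^\top\nabla F-F+\tfrac12u^\top(I-H_0)u+\tfrac12\|p\|^2$$

has $\nabla_u\mathcal E=(I-\zeta\alpha S)u$. By (15), its increment is $-\zeta\alpha\beta J_0$.

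Suppose that the four real equations

$$\operatorname{Im}J_1=\operatorname{Re}J_2=\operatorname{Im}J_2=J_0=0\tag{17}$$

hold. Then $p_1,p_2,u_2$ and $\mathcal E$ return to their initial values. The endpoint is within $O(\zeta)$ of the initial point, near which $\partial\mathcal E/\partial u_1>0$. So $u_1$ also returns, and the solution is periodic.

At $\zeta=0$, the equations (17) are affine in the four unknowns $(B,\tau)$. Put $\hat B_{jk}=(1-\beta X_{jk})B_{jk}$. Since $\int_0^{2\pi}e^{-\mathrm is}u'\,ds=\pi(\mathrm i,1)^\top$,

$$(\operatorname{Im}J_1,\operatorname{Re}J_2,\operatorname{Im}J_2)=\pi(\hat B_{11},\hat B_{22},\hat B_{12})+\text{terms independent of }B.$$

For a constant symmetric $Z$, we have $u^\top Zu'=\frac12(Z_{22}-Z_{11})\sin2s+Z_{12}\cos2s$. In particular, $B$ does not contribute to $J_0$. On the circle,

$$k(n_1^\top u)=\tfrac13+\tfrac16\cos2s+\tfrac1{\sqrt{12}}\sin2s.$$

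Taking $Z=[X_{jk}]\circ n_1n_1^\top$ gives

$$J_0=\pi\tau\operatorname{tr}H_0-\frac\pi{24\sqrt3}\big(3(X_{11}-X_{12})+(X_{12}-X_{22})\big).$$

By (16) and $\frac74\le\operatorname{tr}H_0\le2$, the affine system is block triangular and invertible throughout $\Pi$. Its solution is continuous on $\Pi$ and satisfies $\tau\ge y_0/200$.

The implicit function theorem and compactness of $\Pi$ now give an absolute $\zeta_0\in(0,1]$ with the following property. For $0<\zeta\le\zeta_0$, the system (17) has a solution $(B,\tau)$ that is uniformly bounded and has $\tau\ge y_0/400$.

**Step 5: the constants.** Decrease $\zeta_0$ so that the earlier smallness requirements hold and $F_i''\ge\frac12$. Take $\zeta=\zeta_0(\rho-1)$, and let $\delta_i,\Delta_i$ be the infimum and supremum of $f_i''$. Each $F_i''$ varies by at most $2\zeta\alpha\le\zeta/4$, so $\Delta_i/\delta_i\le\rho$. Furthermore,

$$\delta_i\ge\frac{\nu^2}2\ge\frac12\Big(\frac{\zeta_0y_0}{400e^8}\Big)^2(\rho-1)^2\eta^2.$$

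Equation (15) does not involve $\Omega$. Choose $\Omega>\max_s\max\{\|u(s)\|,\nu\|p(s)\|\}$. The periodic orbit then has the form assumed in Step 3, so it solves DANA-C. ∎

Theorem 3 shows that [1, Theorem 3] does not extend unconditionally to nonquadratic costs, however close $\Delta_i/\delta_i$ is to $1$. In these examples all three agents are at a capacity limit at the optimum, so the optimal multipliers are not unique. The hypotheses of [1] allow this.

**Corollary 2** ***(Required Truncation Order).*** Let $0<\delta\le1$. Let $q^\star$ be the least $q\ge1$ for which unit-gain DANA-C converges from every initial state on every instance satisfying Assumptions 1–3 with the given $\varepsilon$, with $\rho=2$, and with $\min_i\delta_i\ge\delta$. Then

$$\frac{\log(c/\delta)}{2\log(1/\varepsilon)}<q^\star+1\le\max\Big\{2,\Big\lceil\frac{\log(8/\delta)}{2\log(1/\varepsilon)}\Big\rceil\Big\}.$$

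*Proof.* If $8\eta^2\le\delta$, then $\eta<\frac12$ and Corollary 1 applies. If $c\eta^2\ge\delta$, Theorem 3 gives a nonconvergent instance. ∎

## 6 Discrete Time Algorithm for Box-Constrained Dispatch

### 6.1 The Algorithm

Let $P$ be affine. Set $\alpha=1/(2\rho b)$ and $T=2\rho/a$, and iterate

$$s=-A(z)\nabla_z\mathscr L(z,\lambda),\qquad z^+=z+\alpha s,\qquad\lambda^+=\max\{0,\lambda+P(z+Ts)\}.\tag{18}$$

For dispatch, an iteration needs $2q+2$ multiplications by $L$, each one round of scalar messages. Evaluating the constraint at a predicted point, and the first two terms of the Lyapunov function below, follow the equality-constrained method of [10].

### 6.2 Convergence Analysis

**Theorem 4** ***(Linear Convergence).*** Let $(g,P,A)\in\mathcal C(a,b,\rho,K)$, with $P$ affine and $K\le a/(8\rho b)$. For any initial state with $\lambda\ge0$, the iterates (18) converge linearly to a point of $\{z^\star\}\times\Lambda^\star$. The function

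$$V_d=\tfrac12\operatorname{dist}(\lambda)^2+\frac T\alpha D_g(z,z^\star)+U(\lambda)$$

satisfies

$$V_d^+\le\Big(1-\frac3{8C_d}\Big)V_d,\qquad C_d=h_1\rho^2+\frac{2\rho^3b}a+\frac{h_2V_d(0)}2.$$

*Proof.* Use $e,r,R$ as in Theorem 1. Put $y=\nabla g(z)-\nabla g(z^\star)$ and $\hat p=P(z+Ts)-P(z^\star)$. Let $\lambda^\star$ be nearest to $\lambda$. Since $P$ is affine, $\hat p^\top(\lambda-\lambda^\star)=(e+Ts)^\top(r-y)$.

The projection in (18) gives

$$(\lambda^+-\lambda)^\top(\lambda^+-\lambda^\star)\le\hat p^\top(\lambda^+-\lambda^\star)-U(\lambda^+).$$

Expand the left side into squares and use $\hat p^\top(\lambda^+-\lambda)\le\frac12\|\hat p\|^2+\frac12\|\lambda^+-\lambda\|^2$. This yields

$$\tfrac12\operatorname{dist}(\lambda^+)^2-\tfrac12\operatorname{dist}(\lambda)^2+U(\lambda^+)\le e^\top r-e^\top y-TR-Ts^\top y+\tfrac12\|\hat p\|^2.$$

We have $e^\top y\ge\|e\|_0^2$, $\|s\|_0^2\le bR$ and $\|r\|_*^2\le TR/2$. The choices of $\alpha$, $T$ and $K$ give

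$$e^\top r\le\tfrac12\|e\|_0^2+\tfrac14TR,\qquad\tfrac12\|\hat p\|^2\le K\|e\|_0^2+KT^2bR\le\tfrac18\|e\|_0^2+\tfrac14TR,$$

$$\frac T\alpha\big(D_g(z^+,z^\star)-D_g(z,z^\star)\big)\le Ts^\top y+\tfrac14TR.$$

Adding these estimates,

$$V_d^+-V_d\le-\tfrac38\|e\|_0^2-\tfrac14TR-U(\lambda)\le-\tfrac38\big(\|e\|_0^2+\|r\|_*^2+U(\lambda)\big).\tag{19}$$

In particular, $U\le V_d(0)$. Since $\|y\|_*\le\rho\|e\|_0$, (3) gives $V_d\le C_d(\|e\|_0^2+\|r\|_*^2+U)$, which proves the contraction.

Finally, $\lambda^\star=\max\{0,\lambda^\star+P(z^\star)\}$ implies $\|\lambda^+-\lambda\|\le2\operatorname{dist}(\lambda)+\|\hat p\|$. By (19), this is $O(\sqrt{V_d})$, so the multipliers converge linearly. ∎

For dispatch, take $a=1-\eta$, $b=1+\eta$ and $\gamma_i=a\delta_i/(16\rho b)$. Theorem 4 then applies for every $q\ge0$. Under the hypotheses of Lemma 4, the asymptotic contraction factor of $V_d$ is at most $1-a\phi/(350\rho^3b)$. Neither this bound nor the step size involves $n$ explicitly. By comparison, [1, Theorems 1 and 2] omit the boxes and use a step of order $1/n$.

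## 7 Conclusion and Future Work

A single number $\theta$ decides whether approximate Newton saddle-point dynamics converge on the whole class $\mathcal C(a,b,\rho,K)$. This extends the convergence theorem for DANA-C to nonquadratic costs, with an exponential rate. For the Taylor matrices of DANA-C and $\rho=2$, the critical curvature has order $\varepsilon^{2(q+1)}$, up to absolute constants. The exact constant for these particular matrices remains open, as do its dependence on large $\rho$ and the exact threshold in discrete time.

## References

[1] T. Anderson, C.-Y. Chang and S. Martínez. Distributed approximate Newton algorithms and weight design for constrained optimization. *Automatica*, 109, 2019. arXiv:1804.06238.

[2] A. Cherukuri, E. Mallada and J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems & Control Letters*, 87:10–15, 2016.

[3] A. Cherukuri, E. Mallada, S. H. Low and J. Cortés. The role of convexity in saddle-point dynamics: Lyapunov function and robustness. *IEEE Trans. Automatic Control*, 63(8):2449–2464, 2018.

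[4] G. Qu and N. Li. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825.

[5] Y. Tang, G. Qu and N. Li. Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization. arXiv:1903.09580.

[6] I. K. Ozaslan, P. Patrinos and M. R. Jovanović. Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems. arXiv:2408.15969.

[7] F. Alvarez, J. Bolte and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43(2):477–501, 2004.

[8] P. M. Wensing and J.-J. E. Slotine. Beyond convexity: contraction and global convergence of gradient descent. arXiv:1806.06655.

[9] P. L. Combettes and B. C. Vũ. Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization*, 63(9):1289–1318, 2014.

[10] L. Chen, R. Guo and J. Wei. Transformed primal-dual methods with variable-preconditioners. arXiv:2312.12355.

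[11] C. Henry. An existence theorem for a class of differential equations with multivalued right-hand side. *J. Math. Anal. Appl.*, 41:179–186, 1973.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[13] R. Bhatia. *Matrix Analysis*. Springer, 1997.
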